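# How Flexible Are Latent Dimension Models for Multivariate Gaussian Fields on Spheres Across Time?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent dimension approach builds a covariance for $m$ variables by placing them at $m$ points of an auxiliary space $\mathbb R^k$. The choice $k=1$ is usually made for parsimony, and we ask what it costs. We characterize the covariances on spheres across time that the approach produces, and show that a single latent dimension reproduces all of them up to an arbitrarily small shrinkage. We then measure flexibility by the weight that an arbitrary symmetric covariance with equal marginals can retain when it is blended with a separable one to obtain a model based on latent distances. This weight has order $1/\log m$ for $k=1$, equals $m^{-k+o(1)}$ for each fixed $k\ge2$, and equals $\exp\{-\Theta(m^{3/2})\}$ for models valid in all latent dimensions. In this sense, additional latent dimensions reduce flexibility.

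## 1 Introduction

Climate models and satellites record many variables at once, over the whole globe and over long periods. Joint Gaussian prediction of these variables requires a matrix-valued covariance on the sphere across time. Valid models are hard to write down, so they are commonly assembled from univariate ones (Genton and Kleiber, 2015).

One such device is the latent dimension approach (Apanasovich and Genton, 2010; Porcu and Zastavnyi, 2011). It regards the $m$ variables as slices of a single field, taken at points $\xi_1,\dots,\xi_m\in\mathbb R^k$, where ordinarily $1\le k\le m$. Alegría et al. (2017) carried the approach to spheres across time, as a way to escape separability. They obtain Gneiting type models for every $k$, depending on the latent points through their distances, and then set $k=1$ to save parameters. How far from separability can the approach go, and what is lost by taking $k=1$?

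The flexibility of particular parametric families has been assessed through the cross-correlations that they allow (Bevilacqua et al., 2015; Emery et al., 2022) and through their coherence (Kleiber, 2017). Latent dimension models are known to force equal marginal covariances. We know of no description of their range beyond this, nor of any result on how it varies with $k$.

In this paper, we describe that range and show that nothing is lost at $k=1$, apart from an arbitrarily small shrinkage. For $k=1$, our description reduces the problem to known facts about correlation matrices (Grone et al., 1990; Alon et al., 2006). The main results, Theorems 3.3 and 3.4, concern $k\ge2$, where one must also optimize the geometry of the latent points. They give matching upper and lower rates, and show that flexibility deteriorates quickly as $k$ grows.

Section 2 fixes the setting and defines a flexibility index. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Proofs are collected in the Appendices.

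## 2 Fundamentals of Latent Dimension Models

Fix integers $d\ge1$ and $m\ge2$. All covariances are real and continuous, and depend on space and time through the geodesic distance $\theta$ on $\mathbb S^d$ and the lag $u\in\mathbb R$. Let $\mathcal C_m$ be the class of $m\times m$ covariances $\mathbf C(\theta,u)$ whose diagonal entries all equal one nonzero function $C_0$. We call $\mathbf C$ *symmetric* if $C_{ij}=C_{ji}$. Following Alegría et al. (2017), we call it *$m$-separable* if $\mathbf C=\mathbf AC_0$ for a correlation matrix $\mathbf A$.

We say that $\mathbf C$ is *latent in dimension $k$* if
$$C_{ij}(\theta,u)=K(\theta,u,\xi_i-\xi_j)\tag{2.1}$$
for some $\xi_1,\dots,\xi_m\in\mathbb R^k$ and some univariate covariance $K(\theta,u,v)$ on $\mathbb S^d\times\mathbb R\times\mathbb R^k$, called the *generator*. It is *radially latent* if $K$ depends on $v$ only through $\|v\|$. The latent Gneiting type models just mentioned are of this kind. We write $k=\infty$ when one radial generator is valid in every finite dimension. The points may then lie in any Euclidean space.

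Let $\mathcal G_n(\theta)$ be the degree $n$ Gegenbauer polynomial of $\mathbb S^d$ evaluated at $\cos\theta$, with $\mathcal G_n(0)=1$. The space-time Schoenberg theorem (Berg and Porcu, 2017; for matrices, see Alegría et al., 2017, Appendix A) and Cramér's theorem give the unique representation
$$\mathbf C(\theta,u)=\int_{\mathbb N_0\times\mathbb R}\mathcal G_n(\theta)\,\mathrm e^{\imath\omega u}\,\mathbf R(n,\omega)\,F(\mathrm dn,\mathrm d\omega).\tag{2.2}$$
Here $F$ is the spectral measure of $C_0$. The *coherence* $\mathbf R(n,\omega)$ is Hermitian and positive semidefinite with unit diagonal. It is real when $\mathbf C$ is symmetric.

**Definition 2.1.** A weight $\rho\in[0,1]$ is *admissible* if, for every symmetric $\mathbf C\in\mathcal C_m$, there is a real correlation matrix $\mathbf A$ such that
$$\rho\,\mathbf C+(1-\rho)\,\mathbf AC_0\tag{2.3}$$
is radially latent in dimension $k$. The *flexibility index* $\rho_{m,k}$ is the supremum of the admissible weights.

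The generator, the latent points and $\mathbf A$ may all depend on $\mathbf C$. For $\mathbf A=\mathbf I$, the blend (2.3) keeps the marginals and multiplies the cross-covariances by $\rho$. We leave $\mathbf A$ free so as not to exclude generators that produce only positive correlations.

## 3 The Range of the Latent Dimension Approach

### 3.1 One Latent Dimension Suffices

Let $\mathcal Z_m$ be the convex hull of the matrices $zz^*$ with $z\in\mathbb C^m$ and $|z_1|=\dots=|z_m|=1$. In optimization this set is called the complex cut polytope (Sinjorgo et al., 2024).

**Theorem 3.1.** Fix real numbers $\xi_1,\dots,\xi_m$ that are linearly independent over $\mathbb Q$. For $\mathbf C\in\mathcal C_m$, the following are equivalent.

(a) $\mathbf C$ is latent in some dimension.

(b) $\mathbf R(n,\omega)\in\mathcal Z_m$ for $F$-almost every $(n,\omega)$.

(c) For every $\rho\in(0,1)$, the covariance $\rho\mathbf C+(1-\rho)\mathbf IC_0$ is latent in dimension one, with the points $\xi_1,\dots,\xi_m$.

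If $\mathbf C$ is symmetric, the generator in (c) can be taken radial. All members of $\mathcal C_m$ are latent if and only if $m\le3$. All symmetric members are latent if and only if $m\le5$.

**Theorem 3.2.** We have $\rho_{m,k}\le\rho_{m,1}$ for $1\le k\le\infty$, and $\rho_{m,1}=1$ if and only if $m\le5$. There are absolute constants $c,c'>0$ such that
$$c/\log m\le\rho_{m,1}\le c'/\log m.$$

Both theorems are proved in Appendix B, using the background in Appendix A.

### 3.2 Higher Latent Dimensions

The logarithmic rate is lost as soon as $k=2$.

**Theorem 3.3.** For every integer $k\ge2$ and every $\varepsilon>0$, there are constants $c_{k,\varepsilon},c_k>0$ such that, for all $m\ge2$,
$$c_{k,\varepsilon}\,m^{-k-\varepsilon}\le\rho_{m,k}\le c_k\,m^{-k}(\log m)^{1+k/2}.$$
The lower bound is achieved with $\mathbf A=\mathbf I$ and with coplanar latent points that do not depend on $\mathbf C$.

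The exponent has a simple explanation. Distinguishing about $m^2$ latent distances requires latent frequencies of order $m^2$. At such frequencies, radial waves in $\mathbb R^k$ have amplitude of order $m^{-(k-1)}$. Prescribing the signs of all the cross-coherences costs a further factor $m^{-1}$. The proof is given in Appendix C.

The next result allows $k$ to grow with $m$. Put
$$\Lambda_{m,k}=k\log\Big(1+\frac{m^{3/2}}k\Big),\qquad\Lambda_{m,\infty}=m^{3/2}.$$

**Theorem 3.4.** There are absolute constants $c,c',m_0>0$ such that
$$\exp(-c'\Lambda_{m,k})\le\rho_{m,k}\le\exp(-c\,\Lambda_{m,k}),\qquad m\ge m_0,\quad 2\le k\le\infty.$$

For instance, $k=m-1$ is enough to realize every Euclidean configuration of the latent points, yet its index is only $\exp\{-\Theta(m\log m)\}$. The proof is given in Appendix D.

## 4 Examples: Two, Four and Six Variables

Every symmetric $\mathbf C\in\mathcal C_2$ is radially latent in dimension one. Take $\xi_1=0$, $\xi_2=\pi$ and
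$$K=\tfrac12(C_0+C_{12})+\tfrac12(C_0-C_{12})\cos v.$$
In dimension $k$, the coherence cannot fall below the infimum $\mu_k$ of the values of radial correlation functions on $\mathbb R^k$. Lemma A.2 gives $\rho_{2,k}=(1-\mu_k)/2$, so the loss is already visible for two variables.

**Table 4.1.** The flexibility index for two variables.

| $k$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| $\rho_{2,k}$ | 1 | 0.701 | 0.609 | 0.5 |

Next, let $\zeta_1,\zeta_2$ be independent standard normal variables. Let $\mathbf Q$ be the Hermitian covariance matrix of
$$\big(\zeta_1,\ \zeta_2,\ (\zeta_1+\zeta_2)/\sqrt2,\ (\zeta_1+\imath\zeta_2)/\sqrt2\big).$$
If $\mathbf Q=\mathbb E\,zz^*$ with all $|z_i|=1$, then $z$ almost surely obeys the same linear relations. The conditions $|z_3|=|z_4|=1$ then force $z_1\bar z_2=0$, which is impossible. Hence the four-variate covariance $\mathrm e^{-\theta}\operatorname{Re}(\mathrm e^{\imath u}\mathbf Q)$ violates condition (b).

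Finally, take three independent copies $Z_1,Z_2,Z_3$ of a field with covariance $C_0$, together with the three sums $(Z_i+Z_j)/\sqrt2$, $i<j$. By the same argument, (b) would require three mutually orthogonal unit vectors in the complex plane, viewed as $\mathbb R^2$. This six-variate model is $m$-separable, and yet it has no latent representation.

## 5 Discussion

The parsimonious choice $k=1$ is the most flexible one when the generator is unrestricted. Its advantage comes from the undamped waves $\cos(rv)$, which have no radial counterpart in higher dimensions. Conversely, our upper bounds apply to every parametric family with radial generators valid in dimension $k$, even when its latent points are placed on a line.

The index describes the worst case. For a fixed generator or a particular data set, a larger $k$ may still improve the fit. We have not determined the constants in Theorem 3.4, or whether the factor $m^{-\varepsilon}$ in Theorem 3.3 can be replaced by a power of $\log m$.

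# Appendices

## A Background on Radial Positive Definite Functions

Let $\Phi_k$ be the class of continuous functions $\varphi$ with $\varphi(0)=1$ such that $\varphi(\|v\|)$ is positive definite on $\mathbb R^k$. These classes decrease with $k$, and their intersection is denoted by $\Phi_\infty$.

By Schoenberg (1938), $\Phi_k$ consists of the probability mixtures of the functions $\Omega_k(r\,\cdot)$, $r\ge0$. Here $\Omega_1=\cos$ and, for $k\ge2$,
$$\Omega_k(x)=\frac1{I_\nu}\int_{-1}^1\mathrm e^{\imath xs}(1-s^2)^\nu\,\mathrm ds,\qquad\nu=\frac{k-3}2,\qquad I_\nu=\int_{-1}^1(1-s^2)^\nu\,\mathrm ds.\tag{A.1}$$
All derivatives of $\Omega_k$ are bounded by one. Standard Bessel asymptotics give
$$|\Omega_k(x)|+|\Omega_k'(x)|\le c_k(1+x)^{-(k-1)/2},\qquad x\ge0.\tag{A.2}$$
We also use $(1+x)^{-1}\in\Phi_\infty$ (Schoenberg, 1938) and $(1-x)_+^k\in\Phi_k$ (Askey, 1973).

The letters $e,f$ denote pairs $\{i,j\}$ of distinct indices. There are $N=m(m-1)/2$ of them, and we write $\delta_e=\|\xi_i-\xi_j\|$. We identify a real correlation matrix with its vector of off-diagonal entries. These vectors form a compact convex set $\mathcal E\subset[-1,1]^N$ with $0$ in its interior.

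Let $\mathcal L_k(\xi)\subset\mathcal E$ be the closure of $\{(\varphi(\delta_e))_e:\varphi\in\Phi_k\}$. This set is convex and is unchanged by dilations of $\xi$. For finite $k$, it is the closed convex hull of the curve
$$\gamma_k(r)=(\Omega_k(r\delta_e))_e,\qquad r\ge0.$$
We say that $\xi$ *supports* $\rho>0$ in dimension $k$ if $b+\rho\mathcal E\subset\mathcal L_k(\xi)$ for some $b\in\mathbb R^N$.

The following elementary fact is obtained by covering a compact set with finitely many open simplices.

**(F)** In finite dimension, a compact subset of the interior of $\overline{\operatorname{conv}}\,X$ lies in the convex hull of finitely many points of $X$.

**Lemma A.1.** Let $\mathbf C\in\mathcal C_m$.

(i) If (2.1) holds, then $\mathbf R\in\mathcal Z_m$ almost everywhere. If $K$ is radial in dimension $k\le\infty$, then $\mathbf R\in\mathcal L_k(\xi)$ almost everywhere.

(ii) Let $\phi_x(v)$ be characteristic functions on $\mathbb R^k$, jointly continuous in $(x,v)$, with $x$ in a compact metric space. Suppose that almost every $\mathbf R(n,\omega)$ lies in the convex hull of the matrices $[\phi_x(\xi_i-\xi_j)]$. Then (2.1) holds. If all $\phi_x$ are radial, so is $K$. If their profiles lie in $\Phi_\infty$, then $K$ is valid in every dimension.

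**Proof of Lemma A.1.** (i) The theorems of Berg and Porcu (2017) and Bochner give a finite positive measure $M$ with
$$K(\theta,u,v)=\int\mathcal G_n(\theta)\,\mathrm e^{\imath\omega u+\imath\eta^\top v}\,M(\mathrm dn,\mathrm d\omega,\mathrm d\eta).$$
Its marginal in $(n,\omega)$ is $F$. For a Borel set $S$ with $F(S)>0$, consider the characteristic function
$$\phi_S(v)=F(S)^{-1}\int_{S\times\mathbb R^k}\mathrm e^{\imath\eta^\top v}\,\mathrm dM.$$
By uniqueness of Fourier–Gegenbauer expansions, $\phi_S(v)$ is determined by $F$ and $K(\cdot,\cdot,v)$. In particular, $[\phi_S(\xi_i-\xi_j)]\in\mathcal Z_m$ is the average of $\mathbf R$ over $S$. If $K$ is radial, then so is $\phi_S$, with the same profile in every dimension where $K$ is valid. The average then lies in $\mathcal L_k(\xi)$. A function whose averages all lie in a closed convex set takes almost all its values there.

(ii) By Carathéodory's theorem, the convex hull is the continuous image of the compact space of weighted tuples $(w_l,x_l)_{l\le m^2}$. A continuous map on a compact metric space has a Borel right inverse on its range. Hence $R_{ij}=\sum_lw_l\phi_{x_l}(\xi_i-\xi_j)$, with $w_l$ and $x_l$ measurable in $(n,\omega)$. The required generator is
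$$K(\theta,u,v)=\operatorname{Re}\int\mathcal G_n(\theta)\,\mathrm e^{\imath\omega u}\sum_lw_l\phi_{x_l}(v)\,\mathrm dF.\qquad\square$$

**Lemma A.2.** The index $\rho_{m,k}$ is the supremum of the weights supported by some configuration in dimension $k$. If $\rho$ is supported with $b=0$, then every smaller weight is admissible with $\mathbf A=\mathbf I$.

**Proof of Lemma A.2.** Let $\rho>0$ be admissible. Take a sequence $(\mathbf R_n)$ dense in $\mathcal E$, and set
$$\mathbf C(\theta,u)=\mathrm e^{-|u|}\sum_n2^{-n}\mathbf R_n\mathcal G_n(\theta).$$
By Lemma A.1(i), there are $\mathbf A$ and $\xi$ with $\rho\mathbf R_n+(1-\rho)\mathbf A\in\mathcal L_k(\xi)$ for all $n$. Thus $\xi$ supports $\rho$.

Conversely, let $b+\rho\mathcal E\subset\mathcal L_k(\xi)\subset\mathcal E$, which forces $\rho\le1$. Let $0<\rho'<\rho$. The contraction $y\mapsto b+\rho'y$ maps $\mathcal E$ into itself, so its fixed point $\mathbf A=b/(1-\rho')$ lies in $\mathcal E$. The coherences of $\rho'\mathbf C+(1-\rho')\mathbf AC_0$ lie in $b+\rho'\mathcal E$, a compact subset of the interior of $\mathcal L_k(\xi)$. Now apply (F) and Lemma A.1(ii). $\square$

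Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs and put $W=(\epsilon_i\epsilon_j)_{i<j}$. This random vector lies in $\mathcal E$, has mean zero, and has identity covariance.

**Lemma A.3.** If $\xi$ supports $\rho$ in dimension $k$, then the $\delta_e$ are positive and distinct. Moreover, for every finite $k'\le k$, every $a\in\mathbb R^N$ and every $y\in\mathcal E$,
$$\rho\max\{|\langle a,y\rangle|,\ \|a\|\}\le2\sup_{r\ge0}|\langle a,\gamma_{k'}(r)\rangle|.\tag{A.3}$$

**Proof of Lemma A.3.** A zero or repeated distance would confine $\mathcal L_k(\xi)$ to a hyperplane. Since $\Phi_k\subset\Phi_{k'}$, both $b$ and $b+\rho y$ lie in the closed convex hull of $\gamma_{k'}$. This bounds $\rho|\langle a,y\rangle|$. The bound on $\rho\|a\|$ follows from $\mathbb E\langle a,W\rangle^2=\|a\|^2$. $\square$

## B Proofs of Theorems 3.1 and 3.2

We use two published results.

1. An extreme point of the set of complex $m\times m$ correlation matrices has rank $r$ with $r^2\le m$. In the real case, $r(r+1)/2\le m$ (Grone et al., 1990; Li and Tam, 1994).
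2. Let $\mathcal P$ be the convex hull of the values of $W$. The least $\kappa_m$ with $\mathcal E\subset\kappa_m\mathcal P$ has exact order $\log m$. The upper bound is due to Nemirovski et al. (1999), and the lower bound to Alon et al. (2006).

**Proof of Theorem 3.1.** Lemma A.1(i) shows that (a) implies (b). On letting $\rho\uparrow1$ along a sequence, it also shows that (c) implies (b). If (b) holds, then (a) follows from Lemma A.1(ii), using the standard basis of $\mathbb R^m$ as latent points and $\phi_x(v)=\mathrm e^{\imath x^\top v}$, $x\in[0,2\pi]^m$.

To deduce (c) from (b), note that $\mathbf I$ is interior to $\mathcal Z_m$ among Hermitian matrices with unit diagonal. Indeed, take independent uniform phases, except that $z_i=\alpha z_j$ for one pair and a fixed $\alpha$ with $|\alpha|=1$. Then $\mathbb E\,zz^*$ differs from $\mathbf I$ only by the entries $\alpha,\bar\alpha$ at that pair. The convex hull of these matrices contains a neighborhood of $\mathbf I$.

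It follows that $\rho\mathcal Z_m+(1-\rho)\mathbf I$ is a compact subset of the interior of $\mathcal Z_m$. By Kronecker's theorem, $\mathcal Z_m$ is the closed convex hull of the matrices $[\mathrm e^{\imath x(\xi_i-\xi_j)}]$, $x\in\mathbb R$. Hence (F) and Lemma A.1(ii) give (c). For symmetric $\mathbf C$, replace $K$ by its even part in $v$.

For $m\le3$, all complex extreme points have rank one, so (b) always holds. For $m\le5$, all real extreme points have rank at most two. They therefore have the form $[\cos(\alpha_i-\alpha_j)]$, which is the average of $zz^*$ and its conjugate for $z_j=\mathrm e^{\imath\alpha_j}$. So (b) holds for symmetric $\mathbf C$. The examples in Section 4, enlarged by independent components, give the converses. $\square$

**Proof of Theorem 3.2.** Let $\mathcal T\subset\mathcal E$ be the set of real members of $\mathcal Z_m$. It is the convex hull of the vectors $(\cos(\alpha_i-\alpha_j))_{i<j}$. We always have $\mathcal L_k(\xi)\subset\mathcal T$, with equality when $k=1$ and the points are rationally independent. Lemma A.2 gives $\rho_{m,k}\le\rho_{m,1}$.

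Both $\mathcal E$ and $\mathcal T$ are invariant under entrywise multiplication by $W$. Hence $b+\rho\mathcal E\subset\mathcal T$ implies $W\circ b+\rho\mathcal E\subset\mathcal T$. Averaging over $W$ gives
$$\rho_{m,1}=\max\{\rho:\rho\mathcal E\subset\mathcal T\}.$$
This is the reciprocal of the rank two Grothendieck constant of the complete graph (Briët et al., 2014). By Theorem 3.1, it equals one exactly when $m\le5$.

For $x\in[-1,1]^m$, independent signs with means $x_i$ show that $(x_ix_j)_{i<j}\in\mathcal P$. Averaging over $x_i=\cos(\alpha_i+U)$, with $U$ uniform on $[0,2\pi]$, gives $\mathcal T/2\subset\mathcal P\subset\mathcal T$. Therefore $1/\kappa_m\le\rho_{m,1}\le2/\kappa_m$. $\square$

## C Proof of Theorem 3.3

### C.1 The Upper Bound

Implicit constants depend only on $k$, and $m$ is large. Let $\xi$ support $\rho$. We may assume that $\rho\ge m^{-k}$.

We first find many distances of comparable size. By (A.2), for $x,s>0$,
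$$|\Omega_k(x)-\Omega_k((1+s)x)|\lesssim\min(x^{-1/2},sx^{1/2})\le s^{1/2}.$$
Let $\{j,l\}$ attain the smallest distance $\delta_{\min}$, and choose $i$ with $\delta_{ij}\ge\delta_{\max}/2$. If $\delta_{\max}>4\delta_{\min}$, then $\delta_{ij}$ and $\delta_{il}$ differ by a factor of at most $1+4\delta_{\min}/\delta_{\max}$. Applying (A.3) to the difference of these two coordinates gives $\rho\lesssim(\delta_{\min}/\delta_{\max})^{1/2}$.

In all cases, then, $\delta_{\max}/\delta_{\min}\lesssim m^{2k}$. After a dilation, there is a set $J$ of $n\gtrsim m^2/\log m$ pairs with $\delta_e\in[1,2]$.

Restrict all vectors to $J$ and put $q=\lfloor n/2\rfloor$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $(\delta_e^l)_{e\in J}$, $0\le l<q$. Use (A.3) with $y=W$ and with $a=\Pi W$, extended by zero. Taking expectations,
$$\rho n/2\le\rho\operatorname{tr}\Pi\le2\,\mathbb E\sup_{r\ge0}|X_r|,\qquad X_r=\langle W,\Pi\gamma_k(r)\rangle.\tag{C.1}$$

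For $r\le q/12$, the Taylor polynomial of $\Omega_k(r\delta)$ of degree $q-1$ has error at most $(2r)^q/q!\le2^{-q}$ for $\delta\in[1,2]$. Thus $\|\Pi\gamma_k(r)\|\le\sqrt n\,2^{-q}$. Using (A.2) for $r\ge q/12$, we obtain
$$\|\Pi\gamma_k(r)\|\lesssim n^{1-k/2}\qquad\text{for all }r\ge0.$$

For $r\ge n^2$, (A.2) gives $|X_r|\lesssim n^{2-k}\le n^{1-k/2}$. The function $r\mapsto X_r$ is $2n$-Lipschitz. On $[0,n^2]$ we may therefore restrict it to a grid of $n^{k+2}+1$ points, with error at most $2n^{1-k}$.

The inequality of Bonami (1970) states that $\|\langle W,a\rangle\|_{L^s}\le(s-1)\|a\|$ for $s\ge2$. With $s=\log n$, the expected maximum of $|X_r|$ over the grid is at most
$$(n^{k+2}+1)^{1/s}\,s\,\sup_r\|\Pi\gamma_k(r)\|\lesssim n^{1-k/2}\log n.$$
Now (C.1) gives $\rho\lesssim n^{-k/2}\log n\lesssim m^{-k}(\log m)^{1+k/2}$. $\square$

### C.2 The Lower Bound

Fix an integer $L\ge1$. Let $p$ be a large prime and put $B=8p$. Implicit constants now depend only on $k$ and $L$.

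We need distances that are separated from one another and also from the integers. The construction combines the digit method of Sárközy (1976) for avoiding near-integer distances with the use of squares in the Sidon sets of Erdős and Turán (1941).

**Lemma C.1.** There are $p^L$ points in the plane such that, for all $e\ne f$,
$$1\le\delta_e\le B^{2L},\qquad\operatorname{dist}(\delta_e,\mathbb Z)\ge B^{-5},\qquad|\delta_e-\delta_f|\ge B^{-2L-6}\delta_e.$$

**Proof of Lemma C.1.** Index the points by the polynomials $P\in\mathbb F_p[T]$ of degree less than $L$. Let $P_l,Q_l\in\{0,\dots,p-1\}$ be the coefficients of $P$ and $P^2$. The point indexed by $P$ is $(X,Y+y)$, where
$$X=\sum_{l<L}P_lB^{L-2-l},\qquad Y=\sum_{l<L}(BP_l+Q_l)B^{2(L-1-l)},\qquad y=\sum_{L\le l<2L}Q_lB^{L-6-l}.$$
Since $2p=B/4$, every finite sum with integer digits $|c_l|\le2p$ and $c_n>0$ satisfies
$$B^n/2\le\sum_{l\le n}c_lB^l\le B^{n+1}/2.\tag{C.2}$$

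For $e=\{P,P'\}$, let $j$ be the least index with $P_j\ne P'_j$. Order the pair so that $P_j>P_j'$, and put $n=L-1-j$. Write $X_e,Y_e,y_e$ for the corresponding differences. Since $Q_l=Q_l'$ for $l<j$, (C.2) gives
$$B^{n-1}\le2X_e\le B^n,\qquad B^{2n+1}\le2Y_e\le B^{2n+2},\qquad|y_e|\le B^{-5}.$$
Consequently $B^{-4}/2\le X_e^2/Y_e\le B^{-1}/2$. In the identity
$$\delta_e-Y_e=y_e+\frac{X_e^2}{\delta_e+Y_e+y_e},$$
the denominator lies between $Y_e$ and $3Y_e$. Hence $B^{-5}\le\delta_e-Y_e\le1/2$. As $Y_e$ is an integer, the first two claims follow, and in fact $\delta_e\le B^{2L-2j}$.

If $Y_e\ne Y_f$, then $|\delta_e-\delta_f|\ge1/2$, which suffices for the third claim. Suppose that $Y_e=Y_f$. By (C.2), both pairs have the same integer differences $P_l-P_l'$ and $Q_l-Q_l'$ for $l<L$. They thus share $P-P'$ and $j$, and $X_e=X_f$.

If they also shared $Q_l-Q_l'$ for all $l<L+j$, they would share $(P-P')(P+P')$ modulo $T^{L+j}$. They would then share $P+P'$ modulo $T^L$. Since $p$ is odd, this would force $e=f$.

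So (C.2) gives $|y_e-y_f|\ge B^{-5-j}/2$. The derivative of $s\mapsto(X_e^2+s^2)^{1/2}$ exceeds $1/2$ for $s\ge X_e$. Therefore $|\delta_e-\delta_f|\ge B^{-6-j}\ge B^{-2L-6}\delta_e$. $\square$

For these points and a unit vector $a\in\mathbb R^N$, put $g(r)=\langle a,\gamma_k(r)\rangle$. Note that $|g|\le\|a\|_1\le B^L$.

**Lemma C.2.** $\ \sup_{r\ge B^{12}}|g(r)|\gtrsim B^{-(k-1)(L+7)-1}$.

**Proof of Lemma C.2.** For large $p$, the distances occupy at most $B$ dyadic intervals. Choose $D\in[1,B^{2L}]$ such that $J=\{e:D\le\delta_e<2D\}$ satisfies $\sum_{e\in J}a_e^2\ge1/B$.

Let $M=k(L+6)+1$. Fix a smooth function $\beta$, supported in $(-1,1)$, with $\beta(0)=1$ and $\int s^l\beta(s)\,\mathrm ds=0$ for $0\le l<M$. Put
$$w=DB^{-2L-14}\le B^{-14},\qquad\psi(x)=\sum_{e\in J}a_e\,\beta\Big(\frac{x-\delta_e}w\Big).$$
By Lemma C.1, the summands have disjoint supports in $[D/2,3D]$. Also, $\psi(\delta_e)$ equals $a_e$ for $e\in J$ and vanishes for $e\notin J$.

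Fourier inversion for $\psi(\|v\|)$ on $\mathbb R^k$ gives $\psi(x)=\int\widehat\psi(\eta)\Omega_k(\|\eta\|x)\,\mathrm d\eta$. Hence
$$\frac1B\le\sum_ea_e\psi(\delta_e)=\int_{\mathbb R^k}\widehat\psi(\eta)\,g(\|\eta\|)\,\mathrm d\eta.\tag{C.3}$$

The function $\psi(w\|v\|)$ is supported on disjoint shells of volume $O((D/w)^{k-1})$. On the shell of $e$, its derivatives up to order $k$ are $O(|a_e|)$. The norm $\|\widehat\psi\|_1$ is invariant under dilations, so Cauchy–Schwarz and Plancherel give
$$\|\widehat\psi\|_1\lesssim\big\|\psi(w\|\cdot\|)\big\|_{H^k(\mathbb R^k)}\lesssim(D/w)^{(k-1)/2}=B^{(k-1)(L+7)}.\tag{C.4}$$

It remains to discard the low frequencies. The transform $\widehat\psi(\eta)$ is a constant multiple of $\int\psi(x)x^{k-1}\Omega_k(\|\eta\|x)\,\mathrm dx$. For $\|\eta\|\le B^{12}$, the $M$th derivative of $x^{k-1}\Omega_k(\|\eta\|x)$ is $O(D^{k-1}B^{12M})$ on $[D/2,3D]$. Taylor's formula and the vanishing moments of $\beta$ give $|\widehat\psi(\eta)|\lesssim B^LD^{k-1}B^{-2M}$.

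The ball $\|\eta\|\le B^{12}$ therefore contributes $O(B^{12k+2Lk-2M})=O(B^{-2})$ to (C.3). Its complement contributes at least $1/(2B)$, and (C.4) finishes the proof. $\square$

The next lemma turns this two-sided estimate into a one-sided one. This is where separation from the integers is needed.

**Lemma C.3.** Let $S=\sup_{r\ge0}g(r)$. For $r\ge B^{12}$,
$$|g(r)|\le B^{11}\{S+O(B^L\mathrm e^{-B})\}.$$

**Proof of Lemma C.3.** Move the path of integration in (A.1) to the half-lines $\pm1+\imath s$, $s\ge0$. For $x>0$, this gives
$$\Omega_k(x)=\operatorname{Re}\int_0^\infty\mathrm e^{(\imath-s)x}h(s)\,\mathrm ds,\qquad h(s)=-2\imath I_\nu^{-1}(s^2-2\imath s)^\nu.$$
Since $\nu\ge-1/2$, the function $\mathrm e^{-s}|h(s)|$ is integrable.

Put $n=B^{11}/8$, $r_0=r-2\pi n\ge1$, and $w_l=4^{-n}\binom{2n}l$. With $z=\mathrm e^{2\pi(\imath-s)\delta_e}$,
$$\sum_{l=0}^{2n}w_l\,\Omega_k((r_0+2\pi l)\delta_e)=\operatorname{Re}\int_0^\infty\mathrm e^{(\imath-s)r_0\delta_e}\Big(\frac{1+z}2\Big)^{2n}h(s)\,\mathrm ds.$$
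The point $z$ lies on the segment from $0$ to $\mathrm e^{2\pi\imath\delta_e}$. By convexity and Lemma C.1,
$$|1+z|/2\le\max\{1/2,|\cos\pi\delta_e|\}\le\cos(\pi B^{-5}).$$
The $2n$th power of the last quantity is at most $\mathrm e^{-B}$. Since $r_0\delta_e\ge1$, summing over $e$ gives
$$\sum_{l=0}^{2n}w_l\,g(r_0+2\pi l)=O(B^L\mathrm e^{-B}).$$

We have $S\ge0$, because $g$ vanishes at infinity. Isolating the term $l=n$ gives $w_ng(r)\ge-S-O(B^L\mathrm e^{-B})$. The claim follows from $w_n\ge1/(2n+1)\ge B^{-11}$ and $g(r)\le S$. $\square$

**Proof of the lower bound.** For large $p$, Lemmas C.2 and C.3 give $S\ge B^{-(k-1)(L+7)-13}$ for every unit vector $a$. By separation of convex sets, $\mathcal L_k(\xi)$ contains the centered ball of this radius. The set $\mathcal E$ lies in the centered ball of radius $B^L$. Thus $\xi$ supports $B^{-kL-7k-6}$ with $b=0$, and so does any subconfiguration.

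For large $m$, choose a prime $p\in[m^{1/L},2m^{1/L}]$ and keep $m$ of the points. Lemma A.2 gives $\rho_{m,k}\gtrsim m^{-k-(7k+6)/L}$. Smaller $m$ are covered by deleting further points. Finally, take $L>(7k+6)/\varepsilon$. $\square$

## D Proof of Theorem 3.4

All implicit constants are now absolute, and $m$ is large. Write $\Lambda=\Lambda_{m,k}$. This quantity increases with $k$, satisfies $\log m\lesssim\Lambda\le m^{3/2}$, and has order $m^{3/2}$ when $k\ge m^{3/2}$.

### D.1 The Upper Bound

**Lemma D.1.** Let $\xi$ support $\rho$ in dimension $k$, and let $1\le n\le k/11$. If $n+1$ of the distances lie in $[D,(1+\varepsilon)D]$, then $\rho\le6(8\varepsilon)^n$.

**Proof of Lemma D.1.** Put $k'=11n$ and $\nu=(k'-3)/2\ge4n$. By (A.1),
$$\Omega_{k'}(\lambda x)=I_\nu^{-1}\int\mathrm e^{\imath xs}\lambda^{-1}(1-s^2/\lambda^2)_+^\nu\,\mathrm ds.$$
Since $\nu>n$, we may differentiate $n$ times under the integral at $\lambda=1$.

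Fix $|s|<1$. On the complex disc $|\lambda-1|\le(1-s^2)/8$, we have $|1-\lambda^{-2}|\le(1-s^2)/2$. On this disc, $1-s^2/\lambda^2$ thus has positive real part and modulus at most $(1-s^2)(1+s^2/2)\le(1-s^2)^{1/2}$. Cauchy's estimate bounds the differentiated integrand by
$$\tfrac87\,n!\,8^n(1-s^2)^{\nu/2-n}\le\tfrac87\,n!\,8^n(1-s^2)^{\nu/4}\le\tfrac87\,n!\,8^n(1-s^2/4)^\nu.$$
As $\int_{-1}^1(1-s^2/4)^\nu\,\mathrm ds\le2I_\nu$, we obtain $|x^n\Omega_{k'}^{(n)}(x)|\le3\cdot8^nn!$.

Let $a$ be the coefficient vector of the divided difference at the $n+1$ distances. Then $\|a\|\ge(\varepsilon D)^{-n}$. The mean value theorem for divided differences gives $|\langle a,\gamma_{k'}(r)\rangle|\le3\cdot8^nD^{-n}$. Now apply (A.3). $\square$

**Proof of the upper bound.** Theorem 3.3 covers any bounded range of $k$, so we may assume that $k$ exceeds a large absolute constant. Let $\xi$ support $\rho$. We may also assume that $\rho\ge\mathrm e^{-\Lambda}$.

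Let $r_0$ be the least radius of a closed ball that is centered at a latent point and contains at least $m/2$ latent points. By minimality, at least $m^2/4$ pairs have $\delta_e\ge r_0$.

Some latent point lies at distance at least $\delta_{\max}/2$ from the center of this ball. If $\delta_{\max}\ge4r_0$, its distances to the points of the ball differ by a factor of at most $1+8r_0/\delta_{\max}$. Lemma D.1 with $n=\lfloor\min(k,m)/11\rfloor$ then gives
$$\log(\delta_{\max}/r_0)\lesssim1+\Lambda/\min(k,m)\lesssim m^{1/2}.$$
This bound is trivial if $\delta_{\max}<4r_0$.

Put $\bar k=\min(k,m^{3/2})$, and now take $n=\lfloor c\bar k\rfloor$ with a small absolute $c\le1/11$. Divide $[\log r_0,\log\delta_{\max}]$ into $\lfloor m^2/(8n)\rfloor$ equal intervals. Each has length $O(n/m^{3/2})$, and one contains at least $2n$ of the numbers $\log\delta_e$.

If $c$ is small enough, Lemma D.1 applies with
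$$8\varepsilon=\bar k/(2m^{3/2})\le(1+m^{3/2}/\bar k)^{-1}.$$
Therefore $\log(1/\rho)\ge n\log(1+m^{3/2}/\bar k)-\log6\gtrsim\Lambda$. $\square$

### D.2 The Lower Bound

Say that $\psi$ has *cost at most $H$* if $\psi\in H(\Phi_k-\Phi_k)$. The set $\Phi_k-\Phi_k$ is convex and symmetric, so costs obey the triangle inequality.

**Lemma D.2.** Suppose that, for every $e$, some $\psi_e$ of cost at most $H$ satisfies $\psi_e(\delta_e)=1$ and $\psi_e(\delta_f)=0$ for $f\ne e$. Then $\xi$ supports $1/(2NH)$.

**Proof of Lemma D.2.** Write $\psi_e=H(\varphi_e^+-\varphi_e^-)$. For $y\in\mathcal E$, the function
$$\varphi=\frac1{2N}\sum_e\{(1+y_e)\varphi_e^++(1-y_e)\varphi_e^-\}$$
belongs to $\Phi_k$. It satisfies $\varphi(\delta_f)=b_f+y_f/(2NH)$, with $b$ independent of $y$. $\square$

Let $n_e(s)$ count the pairs $f\ne e$ with $|\log(\delta_f/\delta_e)|\le s$.

**Lemma D.3.** Let $1/m\le\lambda\le1$ and $\sigma=m^{-6}\mathrm e^{-\lambda m}$. There are $m$ distinct points on a line such that, for every $e$,
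$$n_e(s)=0\quad(s<\sigma),\qquad n_e(s)\le m(3+2s/\lambda)\quad(s\ge0).$$

**Proof of Lemma D.3.** Put $\xi_i=\mathrm e^{\lambda i}+U_i$, with the $U_i$ independent and uniform on $[0,\lambda^2/2]$. The unperturbed distances are at least $\lambda$. The perturbation therefore preserves the order of the points and moves each $\log\delta_e$ by at most $\lambda$. For a fixed value of $i-j$, the unperturbed logarithms form an arithmetic progression with step $\lambda$. This proves the second bound.

For $e\ne f$, the difference $\delta_e-\delta_f$ is a nontrivial integer combination of the $\xi_i$. Hence
$$\mathbb P(|\delta_e-\delta_f|\le m^{-6})\le4m^{-6}/\lambda^2\le4m^{-4}.$$
There are at most $m^4/8$ choices of $\{e,f\}$, so some outcome avoids all these events. Since every $\delta_e\le\mathrm e^{\lambda m}$, the first bound follows. $\square$

**Proof of the lower bound.** Since $\log N\lesssim\Lambda$, it suffices to verify the hypothesis of Lemma D.2 with $\log H\lesssim\Lambda$. We use the points of Lemma D.3.

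*Case 1: $k\ge m^{3/2}$.* Take $\lambda=m^{-1/2}$. We interpolate with Blaschke products, as is classical for bounded analytic functions. Put
$$\beta_e=\prod_{f\ne e}\frac{|\delta_e-\delta_f|}{\delta_e+\delta_f}.$$
Each factor equals $\tanh(s/2)$ with $s=|\log(\delta_f/\delta_e)|$. Hence
$$\log\frac1{\beta_e}=\int_\sigma^\infty\frac{n_e(s)}{\sinh s}\,\mathrm ds\lesssim m\log\frac1\sigma+\frac m\lambda\lesssim m^{3/2}.$$

Partial fractions give
$$\frac{2x}{x+\delta_e}\prod_{f\ne e}\frac{x-\delta_f}{x+\delta_f}=\sum_fc_f\frac x{x+\delta_f},\qquad|c_f|=\frac{4\delta_f}{(\delta_e+\delta_f)\beta_f}\le\frac4{\beta_f}.$$
The left side equals $\pm\beta_e$ at $\delta_e$ and vanishes at the other distances. Each function $x/(x+\delta_f)=1-(1+x/\delta_f)^{-1}$ has cost at most one, even for $k=\infty$. We may therefore take $H=4N/\min_f\beta_f^2$, and $\log H\lesssim m^{3/2}\lesssim\Lambda$.

*Case 2: $k<m^{3/2}$.* If $\psi\in C^{k+1}$ has compact support in $(0,\infty)$, then
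$$\psi(x)=\frac{(-1)^{k+1}}{k!}\int_0^\infty(1-x/s)_+^k\,s^k\psi^{(k+1)}(s)\,\mathrm ds.$$
The mixing measure has total mass $\psi(0)=0$, so its positive and negative parts have equal mass. By Askey's result, $\psi$ has cost at most $\int s^k|\psi^{(k+1)}(s)|\,\mathrm ds/k!$.

Fix $e$ and dilate so that $\delta_e=1$, which does not change costs. For $0<\varepsilon\le1/2$, put $J=\{f\ne e:|\delta_f-1|<\varepsilon\}$ and
$$\psi_e(x)=\Big(1-\frac{(x-1)^2}{\varepsilon^2}\Big)_+^{k+2}\prod_{f\in J}\frac{x-\delta_f}{1-\delta_f},\qquad V=\prod_{f\in J}\frac{3\varepsilon}{|1-\delta_f|}.$$
The function $\psi_e$ takes the required values at the distances. On its support it agrees with a polynomial bounded by $5^{k+2}V$ on the complex disc $|x-1|\le2\varepsilon$. Cauchy's estimate gives
$$|\psi_e^{(k+1)}|\le(k+1)!\,\varepsilon^{-k-1}5^{k+2}V.$$
Thus $\psi_e$ has cost at most some $H$ with
$$\log H\lesssim k\log(1/\varepsilon)+\log V.$$
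Since $|\log x|\le2|x-1|$ for $|x-1|\le1/2$, we also have
$$\log V\le n_e(2\varepsilon)\log3+\int_0^{2\varepsilon}n_e(s)\,\frac{\mathrm ds}s.$$

If $k\le m$, take $\lambda=1/m$ and $\varepsilon=\sigma/2$. Then $J$ is empty, and $\log H\lesssim k\log m\le2\Lambda$.

If $m<k<m^{3/2}$, take $\lambda=k/m^2$ and $\varepsilon=k^2/(2m^3)$. Then $k\log(1/\varepsilon)\le3\Lambda$, and Lemma D.3 gives $\log V\lesssim k+m\log m$. Finally, $k\le\Lambda/\log2$ and $m\log m\le2\Lambda_{m,m}\le2\Lambda$. Hence $\log H\lesssim\Lambda$ in every case. $\square$
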